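# An inexact golden ratio primal-dual algorithm with summable errors has total cost exponent 5/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine, up to logarithms, the inner work behind the $O(1/N)$ rate of the inexact golden ratio primal-dual algorithm with linesearch (IP-GRPDAL) of Fang, Liu, Qiu and Chen. The primal function contains a term $h(Dx)$ with $h$ Lipschitz, and we count products with $D$ and $D^*$ in the worst case over all dimensions. The metrics are Euclidean, the parameters are fixed, and the dual step is exact. If the sum of the error tolerances is bounded by a constant, then $N$ outer iterations require $\Omega(N^{5/4})$ products. This holds for every randomized inner solver, every warm start and every admissible choice of trial stepsizes. Conversely, for an admissible constant stepsize, we construct an inner solver that uses $O(N^{5/4}\ln^4N)$ products. Hence accuracy $\epsilon$ costs $\epsilon^{-5/4}$ up to logarithms, whereas full splitting costs $O(\epsilon^{-1})$. The same bounds hold for the inexact Chambolle–Pock method.

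## 1 Introduction

Let $X$ and $Y$ be finite-dimensional Euclidean spaces. We consider the saddle point problem

$$\min_{x\in X}\max_{y\in Y}\ L(x,y)=f(x)+\langle Ax,y\rangle-g(y),\qquad f(x)=f_0(x)+h(Dx),\tag{1.1}$$

where $A$ and $D$ are linear and $f_0,g,h$ are convex functions with simple proximal operators. Total variation deblurring is a standard example.

There are two common ways to treat $h(Dx)$. *Full splitting* dualizes $h$ and applies a primal-dual algorithm (PDA) such as that of Chambolle and Pock [4]. A *nested* method keeps $h(Dx)$ in $f$ and approximates the proximal operator of $f$ by an inner loop. Rasch and Chambolle [19] proved that the nested PDA retains the $O(1/N)$ rate under summable type-2 errors. Building on the golden ratio methods of [5, 6, 16], Fang, Liu, Qiu and Chen [10] proposed IP-GRPDAL and obtained this rate for summable errors and bounded stepsizes.

These rates count outer iterations only. A regularized accelerated dual method solves one subproblem to tolerance $\delta$ with about $\delta^{-1/2}$ products. If $\sum_k\delta_k\le E$, adding these estimates gives at best $N^{3/2}/\sqrt E$. Successive subproblems are close to each other, however, so one may hope that a good warm start reduces the total to nearly $N$.

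Upper bounds on total work have been studied for proximal gradient and prox-linear methods [9, 15]. Li and Wang [14] recently obtained a near-optimal total for the inexact accelerated proximal gradient method under a quadratic growth condition. Chen and Loris [7] studied a fixed number of warm-started inner steps, without enforcing summable errors. The known lower bound for bilinear saddle point problems is of order $\epsilon^{-1}$ [18], and it does not separate nested methods from full splitting. We know of no earlier result that determines the cost of summable type-2 errors for these primal-dual methods over all inner solvers.

Our contributions, for Euclidean metrics, fixed parameters and an exact dual step, are the following.

- No inner solver can carry out $N$ iterations of IP-GRPDAL with a bounded error sum using $o(N^{5/4})$ products on all problems (Theorem 3.7). The solver may be randomized, may know all data except $D$, and may choose its errors and trial stepsizes to its advantage.
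- For a constant stepsize and nonincreasing summable tolerances, we give an inner solver whose total cost is $N^{1/2}\delta_{2N}^{-3/4}$ up to logarithms (Theorem 3.10). This lowers the exponent $3/2$ to the optimal value $5/4$ (Theorem 3.11).
- Both bounds also hold for the inexact PDA (Theorem 3.12).

Section 2 fixes the problem class and collects auxiliary facts. Section 3 proves the bounds. Section 4 discusses $l_1$ regularized models, and Section 5 concludes.

## 2 Preliminaries

For a saddle point $(\bar x,\bar y)$ of (1.1), the gap $G(x,y)=L(x,\bar y)-L(\bar x,y)$ is nonnegative and convex. For any sequence we write $\Delta x^k=x^k-x^{k-1}$.

**Definition 2.1** ([10, 19]). We write $x\approx_2^\delta\operatorname{Prox}_{\tau f}(\hat x)$ if $p=(\hat x-x)/\tau$ belongs to $\partial_\delta f(x)$, that is, if $f(x')\ge f(x)+\langle p,x'-x\rangle-\delta$ for all $x'$.

**Definition 2.2.** The class $\mathcal P$ consists of the problems (1.1), in any dimension, together with a starting point $(x^0,y^0)$ and a saddle point $(\bar x,\bar y)$, such that:

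- $f_0$ and $g$ are proper, lower semicontinuous and convex;
- $h$ is convex and $1$-Lipschitz;
- $\|A\|\le1$, $\|D\|\le1$ and $\|x^0-\bar x\|^2+\|y^0-\bar y\|^2\le2$.

Full splitting reaches $G\le\epsilon$ on $\mathcal P$ with $O(1/\epsilon)$ products. Indeed, write $h(Dx)=\max_v\{\langle Dx,v\rangle-h^*(v)\}$, apply the ergodic estimate of [4, Theorem 1] at the point $(\bar x,\bar y,v)$, and maximize over $\|v\|\le1$.

A matrix is called *Gaussian* if its entries are independent standard normal variables. We use the following known facts.

**Lemma 2.3** ([11, Propositions 10.1 and 10.2], [8, Theorem II.13]). Let $Z$ be an $a\times b$ Gaussian matrix.

(i) For every fixed $Q$, $\ \mathbb E\|QZ\|\le\sqrt b\,\|Q\|+\|Q\|_F$.

(ii) If $b\ge2$ and $a\ge b+2$, then $\mathbb E\operatorname{tr}(Z^*Z)^{-1}=b/(a-b-1)$ and $\mathbb E\|Z^\dagger\|\le e\sqrt a/(a-b)$.

(iii) If $a\ge b$ and $s>0$, then with probability at least $1-2e^{-s^2/2}$ all singular values of $Z$ lie within $\sqrt b+s$ of $\sqrt a$.

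## 3 Algorithm and complexity properties

We study Algorithm 1 of [10] with identity metric matrices and an exact dual step.

> **Algorithm 1 (IP-GRPDAL).** Fix $\phi\in(1,\frac{1+\sqrt5}2)$, $\eta,\mu\in(0,1)$ and $\beta,\tau_0>0$. Set $\theta=1-1/\phi$, $\psi=(1+\phi)/\phi^2$ and $z^0=x^0$. For $k=0,1,\dots$:
>
> 1. Compute $z^{k+1}=\theta x^k+(1-\theta)z^k$ and $x^{k+1}\approx_2^{\delta_{k+1}}\operatorname{Prox}_{\tau_kf}(z^{k+1}-\tau_kA^*y^k)$.
> 2. Choose a trial stepsize $\tau_{k+1}\in[\tau_k,\psi\tau_k]$.
> 3. Compute $y^{k+1}=\operatorname{Prox}_{\beta\tau_{k+1}g}(y^k+\beta\tau_{k+1}Ax^{k+1})$. Accept it if
> $$\sqrt{\beta\tau_k\tau_{k+1}}\,\|A^*\Delta y^{k+1}\|\le\eta\sqrt\phi\,\|\Delta y^{k+1}\|.$$
> Otherwise multiply $\tau_{k+1}$ by $\mu$ and repeat Step 3.

Step 1 means that

$$x^{k+1}=z^{k+1}-\tau_k(A^*y^k+p^{k+1}),\qquad p^{k+1}\in\partial_{\delta_{k+1}}f(x^{k+1}).\tag{3.1}$$

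We put $\tau_*=\eta\sqrt{\phi/\beta}$ and fix an error budget $E>0$. The positive constants $c,C$ depend only on $\phi,\eta,\mu,\beta,\tau_0,E$ and may change from line to line.

**Definition 3.1.** A *valid run* of length $N$ consists of $N$ iterations of Algorithm 1 with some tolerances satisfying $\sum_{k\le N}\delta_k\le E$. An *implementation* is a measurable, possibly randomized, procedure that knows $f_0,g,h,A,x^0,y^0$ and outputs iterates and stepsizes. It accesses $D$ only through adaptively chosen products $Dx$ and $D^*v$. Its cost is the number of these products.

An implementation has unlimited memory and need not certify its errors.

**Lemma 3.2.** Consider a valid run on a problem in $\mathcal P$ with $0<\underline\tau\le\tau_k\le\bar\tau$ for $0\le k\le N$. With $C$ depending also on $\underline\tau$ and $\bar\tau$, we have $\|x^k-\bar x\|+\|y^k-\bar y\|\le C$ for $k\le N$, and

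$$\sum_{k=1}^N\Big(G(x^k,y^k)+\|x^k-z^k\|^2+\|\Delta y^k\|^2\Big)\le C.\tag{3.2}$$

*Proof.* Append one exact primal step, and let $\mathcal E_k=\theta^{-1}\|z^{k+2}-\bar x\|^2+\beta^{-1}\|y^k-\bar y\|^2$. For $1\le k\le N$, Lemma 3.3 of [10] gives

$$\mathcal E_k+2\tau_kG(x^k,y^k)+\frac{1-\eta}\beta\|\Delta y^k\|^2+\frac{\phi\tau_k}{\tau_{k-1}}\|x^k-z^{k+1}\|^2\le\mathcal E_{k-1}+2\tau_k(\delta_k+\delta_{k+1}).$$

Since $-A^*\bar y\in\partial f(\bar x)$, we have $\langle p^1+A^*\bar y,x^1-\bar x\rangle\ge-\delta_1$. Thus (3.1) yields $\|x^1-\bar x\|^2\le C\|x^1-\bar x\|+\tau_0E$, so $\mathcal E_0\le C$. Now sum over $k$ and use $x^k-z^k=\phi(x^k-z^{k+1})$. ∎

### 3.1 Lower bound

The hard problem contains a slow oscillation that visits about $\sqrt N$ independent directions during $N$ iterations. Keeping $f$ small along these directions will cost about $N^{3/4}$ products per direction.

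We first show that this work cannot be shared among the directions. Conditioning on the unexplored part of a Wishart matrix is an idea of Braverman et al. [3]. Rectangular Wishart matrices are used for low-rank approximation lower bounds in [21].

**Lemma 3.3.** Let $\Gamma$ be an $(n+m)\times n$ Gaussian matrix with $m\ge2$. Suppose that a deterministic procedure makes at most $q\le n-2$ adaptive products with $\Gamma$ or $\Gamma^*$. Let $V\subset\mathbb R^n$ be spanned by the vectors multiplied by $\Gamma$ and by the results of the products with $\Gamma^*$. Then the restriction $\Gamma_V$ of $\Gamma$ to $V$ satisfies

$$\mathbb E\operatorname{tr}(\Gamma_V^*\Gamma_V)^{-1}\le\frac q{m-1}.$$

*Proof.* After each product $\Gamma^*v$, reveal $\Gamma(\Gamma^*v)$ for free. Let $U$ be the span of the vectors multiplied by $\Gamma^*$. The transcript then determines $\Gamma P_V$ and $P_U\Gamma$, where $P$ denotes orthogonal projection.

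Given the transcript, the remaining block $P_{U^\perp}\Gamma P_{V^\perp}$ is Gaussian as a map from $V^\perp$ to $U^\perp$. This follows by induction: in orthonormal bases determined by the past, each new product reveals at most one row or one column of the remaining block. Moreover, $P_U\Gamma P_{V^\perp}=0$ because $\Gamma^*U\subset V$. Hence, with $d=\dim V\le q$, the restriction $\Gamma_\perp$ of $\Gamma$ to $V^\perp$ is conditionally distributed as $P_{U^\perp}Z$, where $Z$ is an $(n+m)\times(n-d)$ Gaussian matrix.

Let $\Pi$ project onto the orthogonal complement of $\Gamma V$. The block inverse formula gives

$$\operatorname{tr}(\Gamma^*\Gamma)^{-1}\ge\operatorname{tr}(\Gamma_V^*\Gamma_V)^{-1}+\operatorname{tr}(\Gamma_\perp^*\Pi\Gamma_\perp)^{-1}.$$

The matrix $P_{U^\perp}\Pi P_{U^\perp}$ is determined by the transcript, lies between $0$ and $I$, and has rank at most $n+m-d$. It is therefore dominated by an orthogonal projection of rank $n+m-d$. By Lemma 2.3(ii), the last trace has conditional expectation at least $(n-d)/(m-1)$. The left side has expectation $n/(m-1)$, and the claim follows. ∎

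Write $\Gamma=[\Gamma_1,\Gamma_2]$, where $\Gamma_1$ has $m$ columns, and split $\xi=(\xi_1,\xi_2)$ accordingly.

**Lemma 3.4.** Let $M\ge1$ be an integer and $\gamma=10^{-6}M^{-4}$. Let $m$ be sufficiently large in terms of $M$, and let $m^2\le n\le m^3$. Suppose that a deterministic procedure makes at most $\gamma n$ products. With probability at least $0.9$, there is a subspace $\mathcal Z\subset\mathbb R^m$ with $\dim\mathcal Z\le m/2$ such that every vector $\xi$ multiplied by $\Gamma$ satisfies

$$\|\Gamma\xi\|\ge M\sqrt m\,\operatorname{dist}(\xi_1,\mathcal Z).\tag{3.3}$$

*Proof.* Put $l=16M^2m$ and $a=l+2m$. Choose at least $n/(2l)$ disjoint groups $I$ of $l$ columns of $\Gamma_2$. For each group, let $\Pi_I$ project onto the orthogonal complement of the other columns of $\Gamma_2$. This space has dimension $a$.

Given those other columns, $\Pi_I\Gamma_1$ and $\Pi_I\Gamma_I$ are Gaussian of sizes $a\times m$ and $a\times l$. Apply Lemma 2.3(iii) with $s=\sqrt a/4$. Outside an event of probability at most $4ne^{-m/2}\le0.05$, we obtain

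$$\|\Gamma\xi\|\ge\|\Pi_I\Gamma\xi\|\ge\tfrac12\sqrt a\,\|\xi_1\|-3\sqrt a\,\|\xi_I\|\qquad\text{for all }I\text{ and }\xi.$$

If $\|\xi_1\|=1$ and $\|\Gamma\xi\|\le M\sqrt m\le\sqrt a/4$, then $\|\xi_I\|\ge1/12$ for every group, so $\|\xi\|^2\ge n/(288l)$. With $\Lambda=4608M^4m^2/n$, we have shown that

$$\|\xi_1\|=1,\quad\|\Gamma\xi\|^2\le M^2m\quad\Longrightarrow\quad\|\Gamma\xi\|^2\le\Lambda\|\xi\|^2.\tag{3.4}$$

Let the procedure also multiply $\Gamma$ by the first $m$ coordinate vectors. It then makes at most $2\gamma n$ products. Take $V$ as in Lemma 3.3, and let $V_0\subset V$ be spanned by the eigenvectors of $\Gamma_V^*\Gamma_V$ with eigenvalues at most $\Lambda$. Lemma 3.3 gives

$$\mathbb E\dim V_0\le\frac{2\Lambda\gamma n}{m-1}\le0.02m.$$

Thus $\dim V_0\le m/2$ with probability at least $0.95$.

For $t\in\mathbb R^m$, let $\xi(t)$ minimize $\|\Gamma\xi\|$ over $\xi\in V$ with $\xi_1=t$. The map $\xi(\cdot)$ is linear. Let $\mathcal Z$ be spanned by the eigenvectors of the quadratic form $\|\Gamma\xi(t)\|^2$ with eigenvalues at most $M^2m$. Then (3.3) holds on $V$. If $\dim\mathcal Z>m/2$, some unit vector $t\in\mathcal Z$ has $\xi(t)\perp V_0$. This gives $\|\Gamma\xi(t)\|^2>\Lambda\|\xi(t)\|^2$, contradicting (3.4). ∎

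**The hard problem.** Let $\kappa\in(0,1)$ be a small constant, to be fixed in Lemma 3.6, and let $N$ be large in terms of $\kappa$. Set

$$\bar\tau=\max\{\tau_0,\sqrt\psi\,\tau_*\},\qquad\underline\tau=\min\{\tau_0,\mu\tau_*^2/\bar\tau\},\qquad R=\underline\tau N,$$

$$m=\lfloor\kappa\sqrt N\rfloor,\qquad n=\lfloor N\sqrt m\rfloor,\qquad\nu=\frac\kappa N\sqrt{\frac nm},$$

$$\Omega=\frac\pi R\operatorname{diag}(1,\dots,m),\qquad A_0=\frac\Omega{\sqrt{\beta\theta}}.$$

The variables are $x=(t,u,w)\in\mathbb R^m\times\mathbb R^{n-m}\times\mathbb R^{m+1}$ and $y=(b,b_0)\in\mathbb R^m\times\mathbb R$. Let $f_0$ be the indicator function of $\{w=0\}$, let $h=\|\cdot\|$, and define

$$Dx=\frac{\nu\Gamma_1t+\Gamma_2u}{4\sqrt n},\qquad g(y)=\frac{|b_0|}{2\beta\bar\tau N},\qquad A^*y=\Big(A_0b,\ 0,\ \big((I-A_0^2)^{1/2}b,\ b_0\big)\Big).$$

We start from $x^0=0$, $b^0=m^{-1/2}(1,\dots,1)$ and $b_0^0=1$. The map $A^*$ is an isometry. The origin is a saddle point, and its gap is $G(x,y)=f(x)+g(y)$.

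By Lemma 2.3 and Markov's inequality, the following event $\mathcal G$ has probability at least $0.9$, for an absolute constant $C$:

$$\|\Gamma\|\le4\sqrt n,\qquad\|\Gamma_2^\dagger\|\le\frac{C\sqrt n}m,\qquad\|\Gamma_2^\dagger\Gamma_1\|\le C\sqrt{\frac nm},\qquad\|(I-\Gamma_2\Gamma_2^\dagger)\Gamma_1\|\le C\sqrt m.$$

On $\mathcal G$ the problem belongs to $\mathcal P$.

**Lemma 3.5.** Every run on this problem satisfies $\underline\tau\le\tau_k\le\bar\tau$ and $b_0^k\ge1-k/(2N)$ for $0\le k\le N$.

*Proof.* We use induction. Since $x^{k+1}\in\operatorname{dom}f$, we have $Ax^{k+1}=(A_0t^{k+1},0)$. Every trial dual step therefore strictly decreases $b_0^k>0$, so $\Delta y^{k+1}\ne0$. As $A^*$ is an isometry, the linesearch test reads $\tau_k\tau_{k+1}\le\tau_*^2$.

An accepted stepsize thus satisfies $\tau_{k+1}^2\le\psi\tau_k\tau_{k+1}\le\bar\tau^2$. Either $\tau_{k+1}\ge\tau_k$, or $\tau_{k+1}/\mu$ was rejected and $\tau_{k+1}>\mu\tau_*^2/\bar\tau$. Finally, the accepted step decreases $b_0$ by at most $1/(2N)$. ∎

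The next lemma shows that no choice of errors can suppress the oscillation.

**Lemma 3.6.** There are constants $\kappa,c_0>0$ such that, for large $N$ and on $\mathcal G$, every valid run of length $N$ satisfies

$$\sum_{k=1}^N\operatorname{dist}(t^k,\mathcal Z)\ge c_0N$$

for every subspace $\mathcal Z\subset\mathbb R^m$ of dimension at most $m/2$.

*Proof.* The constants $C$ in this proof do not depend on $\kappa$. Put $H=-\nu\Gamma_2^\dagger\Gamma_1$ and $Jx=t+H^*u$. Note that $u-Ht=4\sqrt n\,\Gamma_2^\dagger Dx$. The bounds defining $\mathcal G$ give

$$\|H\|\le\frac{C\kappa}{\sqrt m},\qquad\|u-Ht\|\le\frac{CN}{\sqrt m}f(x),\qquad f(t,Ht,0)\le\frac{C\kappa}N\|t\|.\tag{3.5}$$

Since $f$ is positively homogeneous, every $p\in\partial_\delta f(x)$ satisfies $\langle p,x'\rangle\le f(x')$ for all $x'$, whatever the value of $\delta$. Taking $x'=(t,Ht,0)$ gives

$$\|Jp^k\|\le C\kappa/N.\tag{3.6}$$

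By Lemmas 3.2 and 3.5, the iterates are bounded and $\sum_kf(x^k)\le C$. From (3.5) we get $\|H^*u^k\|\le C\kappa m^{-1}(1+Nf(x^k))$, and the sum of these terms is at most $C\sqrt N$. Define

$$e_k=\|t^k-Jz^{k+1}\|+\|\Delta y^k\|.$$

Since $t^k-Jz^{k+1}=J(x^k-z^{k+1})-H^*u^k$, inequality (3.2) and Cauchy–Schwarz yield

$$\sum_{k=1}^Ne_k\le C\sqrt N.\tag{3.7}$$

For $1\le k<N$, the iteration gives

$$b^k=b^{k-1}+\beta\tau_kA_0t^k,\qquad Jz^{k+2}=Jz^{k+1}-\theta\tau_k(A_0b^k+Jp^{k+1}).\tag{3.8}$$

Consider the bounded complex vectors $\zeta_k=b^{k-1}/\sqrt\beta-\mathrm iJz^{k+1}/\sqrt\theta$. By (3.6) and (3.8),

$$\|\zeta_{k+1}-(I+\mathrm i\tau_k\Omega)\zeta_k\|\le C(\|\Omega\|e_k+\kappa/N).$$

Replacing $I+\mathrm i\tau_k\Omega$ by the unitary matrix $\exp(\mathrm i\tau_k\Omega)$ adds at most $C\|\Omega\|^2$. Since $\|\Omega\|\le C\kappa/\sqrt N$, all these errors sum to at most $C\kappa$ by (3.7). Also, $Jz^2=-\theta\tau_0(A_0b^0+Jp^1)$ has norm at most $C\kappa$. With $s_k=\sum_{j=1}^{k-1}\tau_j$, we conclude that

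$$\|\zeta_k-\exp(\mathrm is_k\Omega)b^0/\sqrt\beta\|\le C\kappa\qquad(1\le k\le N).$$

Let $\tilde t(s)=-\sqrt{\theta/\beta}\,\sin(s\Omega)b^0$. Taking imaginary parts, we obtain

$$\|t^k-\tilde t(s)\|\le C\kappa+e_k\qquad(s_k\le s\le s_{k+1}).$$

Orthogonality of the sines gives $R^{-1}\int_0^R\tilde t\,\tilde t^*\,ds=\frac\theta{2\beta m}I$. Hence the mean of $\operatorname{dist}(\tilde t,\mathcal Z)^2$ over $[0,R]$ is at least $\theta/(4\beta)$. Since $\|\tilde t\|\le\sqrt{\theta/\beta}$, the mean of $\operatorname{dist}(\tilde t,\mathcal Z)$ is at least $\frac14\sqrt{\theta/\beta}$. The intervals $[s_k,s_{k+1}]$ cover $[0,R]$, so

$$\bar\tau\sum_{k=1}^N\big(\operatorname{dist}(t^k,\mathcal Z)+C\kappa+e_k\big)\ge\frac{\underline\tau N}4\sqrt{\frac\theta\beta}.$$

Choose $\kappa$ small and then $N$ large, and use (3.7). ∎

**Theorem 3.7.** Fix the parameters of Algorithm 1 and the budget $E$. There is $c>0$ such that the following holds for all large $N$. For every implementation with cost at most $cN^{5/4}$, there is a problem in $\mathcal P$ on which it produces a valid run of length $N$ with probability less than $1/2$. On this problem, every run satisfies $G(x,y)\ge c/N$ for all $x$ and all $y\in\operatorname{conv}\{y^0,\dots,y^N\}$.

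*Proof.* Use the hard problem with $\kappa$ from Lemma 3.6. On $\mathcal G$, every valid run satisfies $\sum_kf(x^k)\le C_0$ for a constant $C_0$. Fix an integer $M>4C_0/(\kappa c_0)$, and take $\gamma$ from Lemma 3.4.

Fix the random seed of the implementation, and run it within its budget for every $\Gamma$. Each product with $D$ or $D^*$ is one product with $\Gamma$ or $\Gamma^*$. At the end, also multiply $\Gamma$ by the $N$ vectors $(\nu t^k,u^k)$ obtained from the output. For large $N$ we have $n\ge\frac12\sqrt\kappa\,N^{5/4}$ and $m^2\le n\le m^3$. If $c$ is small, the total number of products is therefore at most $\gamma n$.

Suppose that $\mathcal G$ and the event of Lemma 3.4 both occur. A valid run would then satisfy

$$C_0\ge\sum_{k=1}^Nf(x^k)\ge\frac{M\nu\sqrt m}{4\sqrt n}\sum_{k=1}^N\operatorname{dist}(t^k,\mathcal Z)\ge\frac{M\kappa c_0}4>C_0,$$

which is impossible. Averaging over the seed, the probability that $\mathcal G$ occurs and the run is valid is at most $0.1$. Thus, for some $\Gamma\in\mathcal G$, the success probability is at most $1/9$.

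Finally, Lemma 3.5 gives $G(x,y)\ge g(y)\ge1/(4\beta\bar\tau N)$ on the stated convex hull. ∎

### 3.2 Upper bound

We now take $\tau_0=\tau\le\tau_*$ and always choose the trial stepsize $\tau_{k+1}=\tau_k$. The linesearch test always passes, so the stepsize is constant and $\beta\tau^2<\phi$.

Our inner solver combines smoothing [17] with a proximal term on the multiplier [20]. The weight of this term is tuned so that it acts as dry friction (compare [1]).

Let $0<\lambda\le1/4$, and let $h_\lambda$ be the Moreau envelope of $h$. Recall that $v=\nabla h_\lambda(\rho)$ if and only if $\rho-\lambda v\in\partial h^*(v)$. Two such pairs satisfy $\|v\|\le1$ and $\langle v-v',\rho-\rho'\rangle\ge\lambda\|v-v'\|^2$.

For a given center $\hat x$, put

$$x(v)=\operatorname{Prox}_{\tau f_0}(\hat x-\tau D^*v),\qquad\Psi(v)=-\min_x\Big\{f_0(x)+\langle v,Dx\rangle+\frac{\|x-\hat x\|^2}{2\tau}\Big\}.$$

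The function $\Psi$ is convex, and $\nabla\Psi(v)=-Dx(v)$ is $\tau$-Lipschitz. With $\Phi=\Psi+h^*+\frac\lambda2\|\cdot\|^2$, we have

$$-r\in\partial\Phi(v)\iff v=\nabla h_\lambda(Dx(v)-r).\tag{3.9}$$

Given a previous multiplier $v^-$ with $\|v^-\|\le1$ and a number $s\ge1$, let $v_s=\operatorname{Prox}_{s\Phi}(v^-)$ and $r_s=(v_s-v^-)/s$. To *test* $s$ means to compute a pair $(v,r)$ such that

$$-r\in\partial\Phi(v),\qquad\|v-v_s\|\le\lambda^2,\qquad\|r-r_s\|\le\lambda^2.\tag{3.10}$$

The test *passes* if $\|r\|\le\lambda$.

> **Algorithm 2 (inner solver).** Let $1\ge\delta_1\ge\delta_2\ge\dots>0$ with $\sum_k\delta_k\le E$, and let $v^0=0$. At outer iteration $k$, let $K$ be the power of two with $K\le k<2K$.
>
> 1. Set $\lambda=\delta_{2K}/4$, $\hat x=z^k-\tau A^*y^{k-1}$ and $v^-=v^{k-1}$.
> 2. Test $s=1,2,4,\dots$ until a test passes.
> 3. If $s>1$, bisect between the last two values until a failed value $s'$ and a passed value $s$ satisfy $(1-\lambda)s\le s'<s$.
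> 4. Let $(v^k,r^k)$ be the pair computed for $s$, and return $x^k=x(v^k)$.

**Lemma 3.8.** Algorithm 2 returns $x^k\approx_2^{\delta_k}\operatorname{Prox}_{\tau f}(\hat x)$, and

$$\|r^k\|\le\lambda,\qquad\langle r^k,\Delta v^k\rangle\ge\lambda\|\Delta v^k\|-8\lambda^2.\tag{3.11}$$

It can be carried out with at most $C\big(1+\sqrt{\|\Delta v^k\|/\lambda}\big)\ln^2(1/\lambda)$ products and proximal evaluations of $f_0$ and $h^*$.

*Proof.* We first bound the cost of one test. The function $\Psi_s=\Psi+\frac\lambda2\|\cdot\|^2+\frac1{2s}\|\cdot-v^-\|^2$ is $1/s$-strongly convex, and its gradient is $\ell$-Lipschitz with $\ell=\tau+2$. After $j$ steps from distance $d$ to $v_s$, FISTA applied to $\Psi_s+h^*$ has objective error at most $2\ell d^2/(j+1)^2$ [2]. Hence $\lceil4\sqrt{\ell s}\rceil$ steps halve the distance.

By restarting, we obtain a point $v'$ within $\lambda^2/(1+4\ell)$ of $v_s$ in $O(\sqrt s\ln(1/\lambda))$ steps. One proximal gradient step from $v'$ gives a point $v$ that is no farther from $v_s$, together with

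$$e=\ell(v'-v)+\nabla\Psi_s(v)-\nabla\Psi_s(v')\in\partial(\Psi_s+h^*)(v).$$

Then $r=(v-v^-)/s-e$ satisfies (3.10).

Since $\|v_s-v^-\|\le2$, every $s\ge4/\lambda$ passes. There are thus $O(\ln(1/\lambda))$ tests, and all tested values are at most twice the final $s$.

If the final value is $s=1$, then $\|\Delta v^k\|\le\lambda+2\lambda^2\le2\lambda$, and (3.11) follows. Otherwise $\|r_{s'}\|>\lambda-\lambda^2$. Since $\|v_s-v^-\|$ is nondecreasing in $s$,

$$\|r_s\|\ge(1-\lambda)\|r_{s'}\|\ge\lambda-2\lambda^2\ge\lambda/2.$$

By (3.10),

$$\langle r^k,\Delta v^k\rangle\ge\|r_s\|\,\|v_s-v^-\|-3\lambda^2\ge\lambda\|\Delta v^k\|-8\lambda^2.$$

Also $s=\|v_s-v^-\|/\|r_s\|\le1+2\|\Delta v^k\|/\lambda$, which proves the cost bound.

Finally, $p^k=a^k+D^*v^k$ with $a^k\in\partial f_0(x^k)$. By (3.9), $v^k$ is a subgradient of $h$ at $Dx^k-r^k-\lambda v^k$. This point is within $2\lambda$ of $Dx^k$, and $h$ is $1$-Lipschitz. Therefore $v^k\in\partial_{4\lambda}h(Dx^k)$, and $p^k\in\partial_{\delta_k}f(x^k)$. ∎

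It remains to show that the multipliers move slowly.

**Lemma 3.9.** For every power of two $K$, with $\lambda=\delta_{2K}/4$,

$$\sum_{k=K}^{2K-1}\|\Delta v^k\|\le C\sqrt{\ln(2K)/\lambda}.$$

*Proof.* Let $K<k<2K$. Put $d=\Delta x^k-\Delta z^k$ and $e=\Delta y^k-\Delta y^{k-1}$. The iteration and the monotonicity of $\partial g$ give

$$\Delta z^{k+1}=\Delta z^k+\theta d,\qquad\tau\Delta p^k=-d-\tau A^*\Delta y^{k-1},\qquad\tau\langle A\Delta x^k,\Delta y^k\rangle\ge\tfrac1\beta\langle e,\Delta y^k\rangle.\tag{3.12}$$

Define

$$\hat d=\Delta z^k+d/\phi=(2-\phi)\Delta x^k+(\phi-1)\theta(x^k-z^k),$$

$$W_k=\frac1{2\theta}\|\Delta z^{k+1}\|^2+\frac1{2\beta}\|\Delta y^k\|^2-\tau\langle A\Delta z^{k+1},\Delta y^k\rangle.$$

We have $W_k\ge0$ because $\beta\tau^2<1/\theta$, and $\sum_kW_k\le C$ by (3.2). Direct expansion gives

$$\langle d,\hat d\rangle=\frac{\|\Delta z^{k+1}\|^2-\|\Delta z^k\|^2}{2\theta}+\frac{3-\phi}{2\phi}\|d\|^2,$$

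$$\langle A\Delta x^k,\Delta y^k\rangle-\langle A\hat d,\Delta y^{k-1}\rangle=\langle A\Delta z^{k+1},\Delta y^k\rangle-\langle A\Delta z^k,\Delta y^{k-1}\rangle+\tfrac1\phi\langle Ad,e\rangle.$$

Pair the second relation of (3.12) with $\hat d$ and add the third. This yields

$$\tau\langle\Delta p^k,\hat d\rangle\le W_{k-1}-W_k-\Big(\frac{3-\phi}{2\phi}\|d\|^2+\frac1{2\beta}\|e\|^2-\frac\tau\phi\langle Ad,e\rangle\Big)\le W_{k-1}-W_k,\tag{3.13}$$

where the last step uses $\beta\tau^2<\phi<\phi(3-\phi)$.

We next bound the left side from below. Put $\rho^k=Dx^k-r^k$, so that $v^k=\nabla h_\lambda(\rho^k)$. By (3.11), $\langle\Delta v^k,r^k-r^j\rangle\ge-8\lambda^2$ for $K\le j<k$. Taking $j=k-1$ gives

$$\langle\Delta p^k,\Delta x^k\rangle\ge\lambda\|\Delta v^k\|^2-8\lambda^2.\tag{3.14}$$

For $K\le i,j<2K$, define the nonnegative Bregman distances

$$B_{i,j}=f_0(x^j)-f_0(x^i)-\langle a^i,x^j-x^i\rangle+h_\lambda(\rho^j)-h_\lambda(\rho^i)-\langle v^i,\rho^j-\rho^i\rangle.$$

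For $K\le j<k$, the three-point identity gives

$$\langle\Delta p^k,x^k-x^j\rangle=B_{k,j}-B_{k-1,j}+B_{k-1,k}+\langle\Delta v^k,r^k-r^j\rangle\ge B_{k,j}-B_{k-1,j}-8\lambda^2.$$

The point $z^k=\theta\sum_{j=K}^{k-1}\phi^{j-k+1}x^j+\phi^{K-k}z^K$ is a convex combination. By Lemma 3.2, both $\Delta p^k$ and $x^k-z^K$ are bounded. With $B_k=\theta\sum_{j=K}^k\phi^{j-k}B_{k,j}$, it follows that

$$\langle\Delta p^k,x^k-z^k\rangle\ge\phi B_k-B_{k-1}-8\lambda^2-C\phi^{K-k}.\tag{3.15}$$

Insert (3.14) and (3.15) into (3.13), multiply by $\omega_k=k-K+1/(\phi-1)$, and sum over $K<k<2K$. The resulting terms are controlled as follows.

- Since $B_K=0$ and $\phi\omega_k\ge\omega_{k+1}$, we have $\sum\omega_k(\phi B_k-B_{k-1})\ge0$.
- Summation by parts gives $\sum\omega_k(W_{k-1}-W_k)\le\omega_{K+1}W_K+\sum W_k\le C$.
- Since $2K\delta_{2K}\le E$, we have $\sum\omega_k(\lambda^2+\phi^{K-k})\le C$.

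Therefore $\lambda\sum\omega_k\|\Delta v^k\|^2\le C$. Cauchy–Schwarz and $\|\Delta v^K\|\le2$ complete the proof. ∎

As in [10], let $(X^N,Y^N)$ be the average of the points $(x^k,y^k)$, $1\le k\le N$, with weights $\tau_k$.

**Theorem 3.10.** Let $\tau_k\equiv\tau\le\tau_*$, and let the tolerances be as in Algorithm 2. On every problem in $\mathcal P$ and for every $N$, we have $G(X^N,Y^N)\le C/N$. The first $N$ iterations cost at most

$$C\,N^{1/2}\,\delta_{2N}^{-3/4}\,\ln^{9/4}(4/\delta_{2N}).$$

*Proof.* The gap bound follows from (3.2) and convexity. By Lemmas 3.8 and 3.9 and Cauchy–Schwarz, the iterations $K\le k<2K$ cost at most

$$C\Big(K+\sqrt{K/\lambda}\,\big(\ln(2K)/\lambda\big)^{1/4}\Big)\ln^2(1/\lambda)\le CK^{1/2}\lambda^{-3/4}\ln^{9/4}(1/\lambda),$$

where we used $K\lambda\le E/8$. Now sum over the powers of two $K\le N$, for which $\lambda\ge\delta_{2N}/4$. ∎

Let $\mathcal W(\epsilon)$ be the least worst-case cost of an implementation that, on every problem in $\mathcal P$ and with probability at least $1/2$, produces a valid run with $G(X^N,Y^N)\le\epsilon$. The implementation may choose $N$.

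**Theorem 3.11.** Fix the parameters of Algorithm 1 and the budget $E$. For small $\epsilon$, we have $\mathcal W(\epsilon)\ge c\epsilon^{-5/4}$. If $\tau_0\le\tau_*$, then

$$c\,\epsilon^{-5/4}\le\mathcal W(\epsilon)\le C\,\epsilon^{-5/4}\ln^4(1/\epsilon).$$

*Proof.* Apply Theorem 3.7 with $N=\lfloor c/(2\epsilon)\rfloor$. On the hard problem, a run with gap at most $\epsilon$ has more than $N$ iterations, so it contains a valid run of length $N$. This proves the lower bound. For the upper bound, apply Theorem 3.10 with $N=\lceil C/\epsilon\rceil$ and $\delta_k=\min\{1,E/2\}/(k\ln^2(ek))$. ∎

### 3.3 The extrapolated case

Consider the inexact PDA of [19], with the primal step taken first and $\beta\tau^2<1$:

$$x^{k+1}\approx_2^{\delta_{k+1}}\operatorname{Prox}_{\tau f}(x^k-\tau A^*y^k),\qquad y^{k+1}=\operatorname{Prox}_{\beta\tau g}\big(y^k+\beta\tau A(2x^{k+1}-x^k)\big).\tag{3.16}$$

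**Theorem 3.12.** The bounds of Theorems 3.7, 3.10 and 3.11 hold for (3.16), with constants depending on $\beta,\tau,E$.

*Proof.* Set $\theta=1$, $z^{k+1}=x^k$ and $\underline\tau=\bar\tau=\tau$. We use the proximal point form of [12]. With $\chi^k=(x^k,y^k)$ and some $q^k\in\partial g(y^k)$,

$$-\mathcal M\Delta\chi^k=(p^k+A^*y^k,\ q^k-Ax^k),\qquad\mathcal M=\begin{pmatrix}I/\tau&-A^*\\-A&I/(\beta\tau)\end{pmatrix}\succeq cI.$$

Pairing with $\chi^k-\bar\chi$, where $\bar\chi=(\bar x,\bar y)$, gives

$$\|\chi^k-\bar\chi\|_{\mathcal M}^2+\|\Delta\chi^k\|_{\mathcal M}^2+2G(x^k,y^k)\le\|\chi^{k-1}-\bar\chi\|_{\mathcal M}^2+2\delta_k.$$

Hence Lemma 3.2 holds. In the lower bound, $t^k$ in (3.8) becomes $2t^k-t^{k-1}$. We add $\|\Delta x^k\|$ to $e_k$, which preserves (3.7), and the rest of the proof is unchanged.

For the upper bound, subtract two consecutive relations and pair with $\Delta\chi^k$. This gives $\langle\Delta p^k,\Delta x^k\rangle\le W_{k-1}-W_k$ with $W_k=\frac12\|\Delta\chi^k\|_{\mathcal M}^2$. Together with (3.14) and the weights $\omega_k=k-K$, it proves Lemma 3.9. ∎

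## 4 Consequences for $l_1$ regularized models

The deblurring model in [10] places a term $\kappa_1\|Dx\|_1$ in $f$. The lower bound persists for terms of this form. By Kashin's theorem [13], there is a linear isometry $Q:\mathbb R^d\to\mathbb R^{2d}$ with

$$c\|v\|\le\|Qv\|_1/\sqrt{2d}\le\|v\|$$

for an absolute constant $c>0$. In the hard problem, take $d=n+m$ and replace $D$ by $QD$ and $h$ by $\|\cdot\|_1/\sqrt{2d}$. The function $f$ remains positively homogeneous and changes by bounded factors, so the proof of Theorem 3.7 still applies. This is a worst-case statement over $D$. It makes no claim about the image gradient itself.

For tolerances $\delta_k=k^{-\alpha}$ with $\alpha>1$, Theorem 3.10 gives a cost of $N^{(2+3\alpha)/4}$ up to logarithms. This improves on the estimate $\sum_{k\le N}\delta_k^{-1/2}\asymp N^{1+\alpha/2}$ for every $\alpha\in(1,2)$.

## 5 Conclusions

With Euclidean metrics, fixed parameters, an exact dual step and a bounded error sum, IP-GRPDAL needs $\Omega(\epsilon^{-5/4})$ products with $D$ and $D^*$ in the worst case, whatever inner solver is used. An admissible constant stepsize and Algorithm 2 attain this order up to logarithms. The rate in terms of total work $W$ is therefore $W^{-4/5}$ up to logarithms, compared with $W^{-1}$ for full splitting. The inexact PDA has the same exponent.

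Our bounds match for the best summable schedule. For a prescribed schedule $k^{-\alpha}$ with $1<\alpha\le2$, it remains open whether the exponent $(2+3\alpha)/4$ is optimal. The total cost of the accelerated variants in [10] is also open.

## References

1. S. Adly, H. Attouch, Finite convergence of proximal-gradient inertial algorithms combining dry friction with Hessian-driven damping, *SIAM J. Optim.* 30 (2020).
2. A. Beck, M. Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, *SIAM J. Imaging Sci.* 2 (2009).
3. M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth, The gradient complexity of linear regression, *COLT* (2020).
4. A. Chambolle, T. Pock, A first-order primal-dual algorithm for convex problems with applications to imaging, *J. Math. Imaging Vis.* 40 (2011).
5. X. Chang, J. Yang, A golden ratio primal-dual algorithm for structured convex optimization, *J. Sci. Comput.* 87 (2021).
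6. X. Chang, J. Yang, H. Zhang, Golden ratio primal-dual algorithm with linesearch, *SIAM J. Optim.* 32 (2022).
7. J. Chen, I. Loris, On starting and stopping criteria for nested primal-dual iterations, arXiv:1806.07677.
8. K. Davidson, S. Szarek, Local operator theory, random matrices and Banach spaces, in *Handbook of the Geometry of Banach Spaces*, Vol. 1 (2001).
9. D. Drusvyatskiy, C. Paquette, Efficiency of minimizing compositions of convex functions and smooth maps, *Math. Program.* 178 (2019).
10. C. Fang, J. Liu, J. Qiu, S. Chen, An inexact golden ratio primal-dual algorithm with linesearch step for a saddle point problem, arXiv:2408.08519.
11. N. Halko, P.-G. Martinsson, J. Tropp, Finding structure with randomness, *SIAM Rev.* 53 (2011).
12. B. He, X. Yuan, Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective, *SIAM J. Imaging Sci.* 5 (2012).
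13. B. Kashin, Diameters of some finite-dimensional sets and classes of smooth functions, *Izv. Akad. Nauk SSSR Ser. Mat.* 41 (1977).
14. H. Li, X. Wang, A near-optimal total complexity for the inexact accelerated proximal gradient method via quadratic growth, arXiv:2604.04551.
15. P. Machart, S. Anthoine, L. Baldassarre, Optimal computational trade-off of inexact proximal methods, arXiv:1210.5034.
16. Y. Malitsky, Golden ratio algorithms for variational inequalities, *Math. Program.* 184 (2020).
17. Y. Nesterov, Smooth minimization of non-smooth functions, *Math. Program.* 103 (2005).
18. Y. Ouyang, Y. Xu, Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems, *Math. Program.* 185 (2021).
19. J. Rasch, A. Chambolle, Inexact first-order primal-dual algorithms, *Comput. Optim. Appl.* 76 (2020).
20. R. T. Rockafellar, Augmented Lagrangians and applications of the proximal point algorithm in convex programming, *Math. Oper. Res.* 1 (1976).
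21. H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, Z. Lin, Matrix-vector complexity of low-rank approximation, arXiv:2609.35840.
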